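# Network Coding Saves a Factor of log log N in the Speedup of Banyan Multicast Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to first order, the speedup at which an unbuffered $N\times N$ Banyan switch of $2\times2$ elements can carry every multicast traffic pattern that overloads none of its links. With intra-flow network coding it is $(\frac14+o(1))\log_2N$, and no code applied at the ports, linear or not, improves the constant. With fanout splitting but no coding it is $(\frac14+o(1))\log_2N\cdot\log_2\log_2N$. The speedup that coding replaces therefore grows without bound. We also show that unicast traffic needs speedup $\Theta(\log N/\log\log N)$, and that in a fabric with $n$ stages of sufficiently large elements, coding lowers the multicast speedup from $\Theta(n^2)$ to $\Theta(n)$. All results concern throughput, with known rates and no constraint on delay.

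## I. Introduction

A crossbar carries unicast traffic without speedup, but it has $N^2$ crosspoints. A Banyan network joins $N=2^n$ inputs to $N$ outputs through only $n$ stages of $2\times2$ elements, at the price of conflicts on its internal links. If the elements have no buffers, the fabric may have to run faster than the lines even when no link is overloaded. Caramanis *et al.* [4] and Rosenblum *et al.* [5] gave a polyhedral characterization of this speedup for unicast traffic and bounded it by $O(\log N)$.

Multicast adds a further difficulty, since different outputs miss different transmissions. Kim, Sundararajan and Médard [1] proposed that network coding can then take the place of speedup. They bounded the speedup of a coded crossbar by the imperfection ratio of its enhanced conflict graph. In their example, taken from [3], coding replaces a speedup of $1.5-1/N$. The journal version [2] asks how much speedup coding can replace.

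This paper answers that question for the worst-case speedup of the unbuffered Banyan switch. Logarithms are to base 2, traffic must overload no link, and delay is unconstrained. The contributions are:

1. With intra-flow coding, the speedup needed for all multicast traffic is $(\frac14+o(1))n$. Independent local decisions achieve it. A central scheduler with arbitrary codes at the ports does no better to first order.
2. Without coding, the speedup needed is $(\frac14+o(1))n\log n$. Coding thus saves a factor $(1+o(1))\log\log N$.
3. The speedup needed for unicast traffic is $\Theta(n/\log n)$.
4. With $n$ stages of sufficiently large elements, multicast traffic needs speedup $\Theta(n)$ with intra-flow coding and $\Theta(n^2)$ without coding.

We use the conflict graph framework of [1], [3]. Our coded schedule follows the recursion that Patel [8] and Kruskal and Snir [9] found for uniform random unicast traffic with random dropping. Fair contention resolution, in the sense of Feige and Vondrák [10], extends the recursion to arbitrary traffic. The main work lies in showing that no scheduler beats it, and in settling the uncoded case.

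Several earlier results are close to ours. Marsan *et al.* [6] showed that an uncoded crossbar with per-flow FIFO queues needs growing speedup; our lower bounds allow any order of service. Alon *et al.* [11] found a doubly logarithmic coding gap in a different model, broadcast in radio networks. For unicast, the closest lower bounds are those for wormhole routing on the butterfly [12], [13], where [12] obtains a slowdown of $\Omega(\log N/(\log\log N)^2)$ relative to congestion.

We also borrow techniques. Haeupler, Hershkowitz and Wajc [14] used the branching of multicast trees to defeat all schedules at once in a store-and-forward model, and our lower bounds use branching for the same purpose. Our uncoded schedule combines the orientation argument of cuckoo hashing [15] with the doubly exponential tails of balanced allocations [16].

Section II fixes the model, and Section III states the main theorem. Section IV gives the coded schedule, Section V the lower bounds, and Section VI the uncoded schedule. Section VII treats unicast traffic and larger elements. Section VIII lists open questions.

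## II. Notation and Definitions

### A. Banyan switch

The switch has $N=2^n$ links at each of the levels $0,\dots,n$, labeled by $n$-bit strings. Level 0 consists of the inputs and level $n$ of the outputs. The unique path $P(x,y)$ from input $x$ to output $y$ uses the level-$i$ link
$$y_1\cdots y_i\,x_{i+1}\cdots x_n .$$
A link at level $i\ge1$ has two *predecessors*: the links at level $i-1$ that agree with it outside position $i$.

In one *step*, each input sends at most one packet, and every other link copies the packet on at most one of its predecessors. These choices form a *configuration*. Nothing is stored or combined inside the fabric.

A *flow* $f=(x,J)$ has an input $x$ and a nonempty set $J$ of outputs. Its *tree* is the union of the paths $P(x,y)$ for $y\in J$. A *traffic pattern* assigns rational rates $r_f\ge0$ to the flows. The *load* of a link is the total rate of the flows whose trees contain it. A pattern is *admissible* if every link, internal or not, has load at most 1.

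### B. Speedup

A *frame* uses $T$ steps to deliver $r_fL$ packets of each flow $f$ to all its outputs, where the numbers $r_fL$ are integers. The speedup of a pattern is the infimum of $T/L$ over its frames. Packets are elements of a finite field, which may be chosen large. Configurations do not depend on packet contents, and decoding must be exact. We compare three rules.

- *Fanout splitting:* inputs send unmodified packets, in any order and any number of times.
- *Intra-flow coding:* inputs send linear combinations of the packets of one flow.
- *Arbitrary coding:* each input sends arbitrary functions of all its packets, and each output decodes from everything it receives.

The suprema of the speedup over admissible patterns under these rules are $S_{\rm split}\ge S_{\rm code}\ge S_{\rm any}$.

**Lemma II.1.** *Under each rule, if $f=(x,J)$ and $y\in J$, then $y$ is connected to $x$ in at least $r_fL$ steps of a frame.*

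*Proof.* Fix the packets of all other flows. The symbols that $y$ receives from other inputs are then constant, so the symbols it receives from $x$ must determine $r_fL$ packets. ∎

### C. Enhanced conflict graph

A *subflow* is a pair $(f,y)$ with $f=(x,J)$ and $y\in J$. The *enhanced conflict graph* $G_N$ has all subflows as vertices. Two are adjacent if they belong to different flows and their paths share a link. A stable set can be served in one step.

The polytope $STAB(G)$ is the convex hull of the incidence vectors of stable sets. The polytope $QSTAB(G)$ consists of the nonnegative vectors with weight at most 1 on each clique. The *imperfection ratio* [7] is
$$\mathsf{imp}(G)=\min\{t: QSTAB(G)\subseteq t\,STAB(G)\}.$$

### D. Tools

Besides the usual Chernoff bounds, we use two known results.

**Theorem II.2** (McDiarmid [17]). *Let $X$ be a function of $m$ independent variables, and suppose that changing one variable changes $X$ by at most 1. Then $\Pr(X\ge \mathbb EX+\delta m)\le\exp(-2\delta^2m)$ for $\delta>0$.*

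**Theorem II.3** (Alon, Krivelevich and Sudakov [18]). *Suppose that a graph has maximum degree at most $\Delta$ and that each neighborhood spans at most $\Delta^2/\phi$ edges, where $2\le\phi\le\Delta^2$. Then its chromatic number is $O(\Delta/\log\phi)$.*

## III. The Speedup Replaced by Coding

**Theorem III.1.** *For the unbuffered Banyan switch with $N=2^n$ ports,*
$$\frac n4-O(\sqrt n\log n)\le S_{\rm any}\le S_{\rm code}\le \mathsf{imp}(G_N)\le \frac n4+1+\frac14\ln\frac{n+2}2,$$
*and*
$$\frac n4\bigl(\log n-O(\log\log n)\bigr)\le S_{\rm split}\le\Bigl(\frac14+o(1)\Bigr)n\log n .$$

The theorem combines Propositions IV.2, V.3, V.5 and VI.3. For example, a coded switch with 1024 ports carries all admissible traffic at speedup 4.

**Corollary III.2.** *There are patterns that this switch carries without speedup under intra-flow coding, but that need speedup $(1-o(1))\log\log N$ or more under fanout splitting.*

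*Proof.* Multiply the rates of the pattern in Proposition V.5 by the number $q_n$ of Proposition IV.2. ∎

The reason for the gap is as follows. Conflicts can force all but about a $4/n$ fraction of the loaded links deep in the fabric to be idle. With coding, any sufficiently large set of received packets will do, so this is the only cost. Without coding, each individual packet must survive on every branch of its tree. We show that $o(n)$ further stages can destroy some packet unless packets enter those stages with about $\log n$ copies on average.

## IV. Imperfection Ratio of the Banyan Switch

We first check that admissibility implies the clique inequalities.

**Lemma IV.1.** *Paths that meet pairwise have a link in common.*

*Proof.* Let $i$ be the length of the longest common prefix of their outputs. If $i=n$, they share an output. Otherwise the bit $y_{i+1}$ splits them into two nonempty classes. Two paths from different classes meet at a level at most $i$, so their inputs agree in positions $i+1,\dots,n$. Hence all the inputs agree in these positions, and all the paths use the same level-$i$ link. ∎

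**Proposition IV.2.** *Let $q_0=1$ and $q_{i+1}=q_i-q_i^2/4$. Then*
$$S_{\rm code}\le\mathsf{imp}(G_N)\le \frac1{q_n}\le \frac n4+1+\frac14\ln\frac{n+2}{2}.$$

*Proof.* The first inequality follows as in [1]. Give each subflow of an admissible pattern the rate of its flow. By Lemma IV.1, this vector lies in $QSTAB(G_N)$. Time sharing among stable sets then gives $\mathsf{imp}(G_N)L$ steps in which each subflow of $f$ is served $r_fL$ times. A Reed–Solomon code for each flow lets every output decode.

For the second inequality, take $w\in QSTAB(G_N)$. Let $w_{f,e}$ be the largest weight of a subflow of $f$ through link $e$, or 0 if there is none. The clique inequalities give $\sum_fw_{f,e}\le1$. We build a random configuration in which each level-$i$ link $e$ carries $f$ with probability exactly $q_iw_{f,e}$. At level 0, the inputs choose flows independently with these probabilities.

Let $e$ be at level $i+1$. A flow $f$ carried by a predecessor $e'$ requests $e$ with probability $w_{f,e}/w_{f,e'}\le1$. Let $\alpha$ and $\beta$ be the sums of $w_{f,e}$ over the flows coming through the first and second predecessor, so that $\alpha+\beta\le1$. The two sides make requests with probabilities $q_i\alpha$ and $q_i\beta$. They do so independently, because no link is upstream of both.

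If both sides make a request, let the first lose with probability $\alpha/(\alpha+\beta)$, and the second otherwise. A request from either side then fails with probability
$$q_i\frac{\alpha\beta}{\alpha+\beta}\le\frac{q_i}4 .$$
Discard successful requests at random to raise this probability to exactly $q_i/4$. This completes the induction. The subflows that reach their outputs form a stable set whose mean incidence vector is $q_nw$, so $q_nw\in STAB(G_N)$.

Finally, $1/q_{i+1}-1/q_i=1/(4-q_i)\ge1/4$. Thus $q_i\le4/(i+4)$, and the same difference is at most $\frac14+\frac1{4(i+3)}$. Summing over $i$ gives the last inequality. ∎

When $w$ is the rate vector of a pattern, an element in this scheme needs only its stage number, the packet headers and its local loads $\alpha,\beta$.

## V. Lower Bounds on Speedup for Multicast Traffic

Throughout this section, $n$ is large and $a=\lceil2\log n\rceil$.

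### A. Regular patterns and their products

Call an admissible pattern *regular* if each input and output has load 0 or 1. The ports of load 1 are *live*. Consider a configuration in which each input serves at most one flow. A link is *busy* if it carries a flow whose tree contains it. The links that feed a busy link are also busy.

Let $\mathcal R$ and $\mathcal R'$ be regular patterns on $k$ and $k'$ stages. Their *product* $\mathcal R\otimes\mathcal R'$ is a pattern on $k+k'$ stages. For each pair of flows $(x,J)$ and $(x',J')$, with rates $r$ and $r'$, it has the flow $(xx',J\times J')$ with rate $rr'$.

A link at level at most $k$ has the form $ex'$, and its load is the product of the loads of $e$ and $x'$. A link at level at least $k$ has the form $ye'$, and its load is the product of the loads of $y$ and $e'$. Hence the product is regular.

In a product of several patterns, the loaded part of the stages belonging to one factor consists of disjoint *instances* of that factor. The live outputs of these instances are exactly the live inputs of the instances of the next factor. A configuration of the product induces a configuration of each instance, with the same busy links.

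Our factors have the following form. Let $D=2^b$ and $H=2^\rho$, and take a table $c:\{0,1\}^\rho\times\{0,1\}^b\to\{0,1\}^b$. The pattern $\mathcal M(c)$ has $\rho+b$ stages. For all $x,\ell\in\{0,1\}^b$, it has a flow of rate $1/D$ from input $0^\rho x$ to the outputs
$$\bigl\{\bigl(z,\ \ell\oplus c(z,x)\bigr): z\in\{0,1\}^\rho\bigr\}.$$
The first $\rho$ stages copy each live input into $H$ subnetworks of $b$ stages, one for each $z$. A level-$i$ link of a subnetwork is used by $2^i$ inputs with $2^{b-i}$ labels $\ell$ each, so its load is 1. Thus $\mathcal M(c)$ is regular, with $D$ live inputs and $HD$ live outputs.

### B. Speedup of $n/4$ with coding

Put $b=\lceil\sqrt n\rceil$, $D=2^b$, $B=b-a$, $\delta=2^{-a}$, and
$$g(u)=u-\frac{Bu^2}{4(1+Bu)} .$$
For $u\ge0$, the function $g$ is concave and $3/4\le g'\le1$.

**Lemma V.1.** *In a $b$-stage Banyan network, fix any $uD$ inputs and give them independent uniform destinations. Let $\nu$ be the largest number of link-disjoint paths among the resulting paths. Then $\mathbb E\nu\le(g(u)+\delta)D$.*

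*Proof.* Move one token along each path, level by level. Whenever two tokens enter the same link, remove both. The removed pairs are disjoint and each is in conflict, so $\nu$ is at most $uD$ minus the number of removed pairs.

The probability that a level-$i$ link holds a surviving token depends only on its last $b-i$ bits $v$. Call it $p_v$. The two predecessors are independent, and the next destination bit of a token is independent of its history. Hence
$$p_v=\tfrac12(p_{0v}+p_{1v})-\tfrac12p_{0v}p_{1v}.$$
Let $m_i$, $Q_i$ and $\Lambda_i$ be the averages at level $i$ of $p_v$, $p_v^2$ and $\frac12p_{0v}p_{1v}$. Put $\Lambda=\sum_{i=1}^b\Lambda_i$. Then $m_i=m_{i-1}-\Lambda_i$, and the expected number of removed pairs is $D\Lambda/2$. Also $Q_i\ge m_i^2\ge(u-\Lambda)^2$.

Squaring $p_v\le\frac12(p_{0v}+p_{1v})$ and averaging gives $Q_i\le \frac12Q_{i-1}+\Lambda_i$. Therefore
$$\sum_{i\le a}\Lambda_i\ge Q_a-\delta,\qquad \sum_{i>a}\Lambda_i\ge\frac12\sum_{i>a}Q_i-\frac12Q_a .$$
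Adding these,
$$\Lambda\ge\tfrac B2(u-\Lambda)^2-\delta\ge\tfrac B2u^2-Bu\Lambda-\delta.$$
So $\Lambda\ge Bu^2/(2(1+Bu))-\delta$, and the claim follows from $\mathbb E\nu\le(u-\Lambda/2)D$. ∎

**Lemma V.2.** *There is a regular pattern $\mathcal R_n$ on $n$ stages, whose flows have equal rates and equal fanout sizes, in which every configuration makes at most a fraction*
$$\theta_n=\frac4n\Bigl(1+O\Bigl(\frac{\log n}{\sqrt n}\Bigr)\Bigr)$$
*of the live outputs busy.*

*Proof.* Take $\rho=3a$ and choose the table $c$ uniformly at random. Fix a selection of $uD$ live inputs of $\mathcal M(c)$ and of one flow at each. In subnetwork $z$, these flows have independent uniform destinations. The number of busy outputs there is at most the corresponding value $\nu_z$ from Lemma V.1.

Changing one of the $HD$ table entries changes $\sum_z\nu_z$ by at most 1. By Theorem II.2,
$$\Pr\Bigl(\sum_z\nu_z>(g(u)+2\delta)HD\Bigr)\le\exp(-2\delta^2HD)\le\exp(-2n^2D).$$
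There are only $(D+1)^D$ selections. We may therefore fix $c$ so that, in every configuration, a busy fraction $u$ of the live inputs gives a busy fraction at most $g(u)+2\delta$ of the outputs.

Let $\mathcal R_n$ be the product of $k=\lfloor n/(b+3a)\rfloor$ factors $\mathcal M(c)$. Fill any remaining stages with a last factor consisting of one unicast flow of rate 1.

Let $u_t$ be the busy fraction of the live links after $t$ factors. Jensen's inequality over the instances gives $u_{t+1}\le g(u_t)+2\delta$. Since $0\le g'\le1$, we get $u_k\le g^{\circ k}(1)+2k\delta$, where $g^{\circ k}$ is the $k$th iterate.

Set $w_t=1/(Bg^{\circ t}(1))$. Then $w_0=1/B$ and
$$w_{t+1}\ge w_t+\frac{w_t}{4(w_t+1)} .$$
While $w_t\le1$, it grows by a factor at least $9/8$, so $w_{t_0}\ge1$ for some $t_0=O(\log n)$. From then on every increment is at least $1/8$. It follows that the increment at time $t\ge t_0$ is at least $\frac14-\frac2{t-t_0+16}$. Thus $w_k\ge k/4-O(\log n)$, and
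$$1/g^{\circ k}(1)=Bw_k\ge n/4-O(\sqrt n\log n).$$
Since $2k\delta=O(n^{-3/2})$, the lemma follows. ∎

To cover arbitrary codes, we give each flow an input of its own.

**Proposition V.3.** $S_{\rm any}\ge n/4-O(\sqrt n\log n)$.

*Proof.* Let $W=2^{2a}$, $m=n-2a$ and $\epsilon=n^{-1/2}$. At each live input $x$ of $\mathcal R_m$, sample $W$ of its flows independently and uniformly. Index the samples by $t\in\{0,1\}^{2a}$. If sample $t$ is $(x,J)$, create a flow from input $tx$ to the outputs $0^{2a}J$, with rate $1/((1+\epsilon)W)$.

Loads in the first $2a$ stages are at most 1. The number of flows through a later link is a sum of independent indicators with mean at most $W$. It exceeds $(1+\epsilon)W$ with probability at most $\exp(-\epsilon^2W/3)\le\exp(-n^3/3)$. There are $(n+1)2^n$ links, so some choice of samples is admissible.

Let $V$ be the number of live outputs of $\mathcal R_m$. All fanout sizes are equal, so the subflows of the new pattern have total rate $V/(1+\epsilon)$. By Lemma II.1, a frame needs $VL/(1+\epsilon)$ connections from inputs to outputs of their own flows.

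Each input has at most one flow. The connections of this kind made in one step therefore induce a configuration of $\mathcal R_m$ on the last $m$ stages, and there are at most $\theta_mV$ of them. Hence $T/L\ge1/((1+\epsilon)\theta_m)$. ∎

### C. Speedup of $(n/4)\log n$ without coding

For any power of two $D\ge2$, identify $\{0,1\}^{\log D}$ with the field $\mathbb F_D$. Let $\mathcal A_D$ be the pattern $\mathcal M(c)$ with $H=D$ and $c(z,x)=z\cdot x$, the product in the field. It has $2\log D$ stages. Its fanout sets are lines in $\mathbb F_D^2$, and different inputs have different slopes. So any two flows from different inputs have an output in common.

Consider an uncoded frame for a product of regular patterns. At a boundary between factors, a *pair* $(p,e)$ consists of a live link $e$ and one of the $L$ packets $p$ whose trees contain $e$. Its *multiplicity* is the number of steps in which $e$ carries $p$. Since all packets are delivered, every pair has multiplicity at least 1.

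**Lemma V.4.** *Let $j\ge1$. Suppose that at least a fraction $\xi$ of the pairs entering a factor $\mathcal A_D$ have multiplicity at most $j$, and that $\xi D\ge2T/L$. Then at least a fraction $\xi/(2Dj)$ of the pairs leaving it have multiplicity at most $j-1$.*

*Proof.* Let the factor have $C$ instances. Call an entering pair *light* if its multiplicity is at most $j$. There are at least $\xi CDL$ light pairs, and each is present in at least one step.

Of the light pairs present at one instance in one step, at most one reaches all its outputs in that instance, because any two have an output in common. So at least $\xi CDL-CT\ge\xi CDL/2$ appearances of light pairs miss one of their outputs.

Charge each such appearance to a leaving pair that it misses. That pair has multiplicity at most $j-1$ and is charged at most $j$ times. There are $CD^2L$ leaving pairs in all, which gives the stated fraction. ∎

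**Proposition V.5.** $S_{\rm split}\ge\frac n4(\log n-O(\log\log n))$.

*Proof.* Let $R=\lfloor\log n-2\log\log n\rfloor$ and $E=2^a\ge n^2$. Define
$$\xi_t=E^{-(3\cdot2^t-2)},\qquad D_t=E/\xi_t,$$
so that $\xi_{t+1}=\xi_t/(ED_t)$. The patterns $\mathcal A_{D_0},\dots,\mathcal A_{D_{R-1}}$ together have at most $6a2^R=O(n/\log n)$ stages. Let $m$ be the number of stages left over, and take the pattern
$$\mathcal R_m\otimes\mathcal A_{D_0}\otimes\cdots\otimes\mathcal A_{D_{R-1}} .$$

Suppose that it has an uncoded frame with $T/L\le R/\theta_m$. Then $2T/L\le E$. By Lemma V.2, the average multiplicity at level $m$ is at most $\theta_mT/L\le R$. By Markov's inequality, at least a fraction $1/(R+1)\ge\xi_0$ of the pairs there have multiplicity at most $R$.

Apply Lemma V.4 repeatedly, using $\xi_tD_t=E\ge 2T/L$ and $2R\le E$. After $t$ of the last $R$ factors, at least a fraction $\xi_t$ of the pairs have multiplicity at most $R-t$. For $t=R$, some packet is not delivered, a contradiction. So the speedup is at least $R/\theta_m$, which is the stated bound. ∎

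## VI. Upper Bound on Speedup without Coding

The schedule sends each packet $O(\log n)$ times. Conflicts between packets with many surviving copies are decided as in Section IV. Packets with few copies receive priority. We first describe how we want the number of copies to evolve, and then construct a frame that follows this description exactly.

Fix an integer $K\ge1$ and let $n$ be large. Implied constants in this section may depend on $K$. Put
$$h=\lceil\log n\rceil,\quad M=(K+2)h,\quad n_0=n/K,\quad s=(K+3)hn_0/4,$$
and put $\zeta_j=h^{-2}\,2^{-2^{h-j}}$ for $0\le j\le h$.

Define a Markov chain with $Z_0=M$. From state $j$ at time $i$, it moves to $j-1$ with probability $\pi_i(j)$ and otherwise stays at $j$, where
$$\pi_i(j)=\begin{cases} j/(n_0+i+1), & j>h,\\ h^2\zeta_j/n, & 1\le j\le h,\\ 0,& j=0.\end{cases}$$

**Lemma VI.1.** *For $0\le i\le n$ and $0\le j\le h$,*
$$\mathbb E\bigl[Z_i\mathbf 1_{Z_i>h}\bigr]\le\frac{Mn_0}{n_0+i},\qquad \Pr(Z_i\le j)\le\zeta_j .$$

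*Proof.* Write $\lambda_i=1/(n_0+i+1)$. Let $Y$ start at $M$ and step down with probability $j\lambda_i$ from every state $j$. Couple $Y$ and $Z$ so that they agree until they reach $h$. Since
$$\mathbb EY_i=M\prod_{l<i}(1-\lambda_l)=\frac{Mn_0}{n_0+i},$$
the first bound holds.

For $0<z\le1$, Bernoulli's inequality gives
$$\mathbb E\bigl[z^{Y_{i+1}}\mid Y_i=j\bigr]=z^j\bigl(1+j\lambda_i(z^{-1}-1)\bigr)\le\bigl(1-(1-\lambda_i)(1-z)\bigr)^j .$$
Iterating, $\mathbb Ez^{Y_n}\le(1-\frac{1-z}{K+1})^M$. This is the generating function of a binomial variable with mean $\frac{K+2}{K+1}h$. The Chernoff bound for the lower tail therefore applies, and
$$\Pr(Z_n\le h)=\Pr(Y_n\le h)\le\exp(-\Omega(h))\le\zeta_h.$$

Now suppose $\Pr(Z_n\le j)\le\zeta_j$ with $1\le j\le h$. The chain never increases, so $\Pr(Z_i=j)\le\zeta_j$ for all $i\le n$. Summing over the time of the move from $j$ to $j-1$ gives
$$\Pr(Z_n\le j-1)\le n\zeta_j\cdot h^2\zeta_j/n=\zeta_{j-1}.$$
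The second bound follows by downward induction on $j$, since $Z_i\ge Z_n$. ∎

**Lemma VI.2.** *Fix an admissible pattern and $0\le i\le n$. For some $L$, there is an uncoded schedule of $T=sL$ steps on levels $0,\dots,i$ with the following property. For every flow $f$, every level-$i$ link $e$ in its tree, and every $j$, exactly a fraction $\Pr(Z_i=j)$ of the $r_fL$ packets of $f$ are carried $j$ times by $e$.*

*Proof.* For $i=0$, send every packet $M\le s$ times. Now assume the claim for some $i<n$. By repeating the schedule with fresh packets, we may take $L$ as large as we wish, with $n$ fixed.

*A random permutation.* Levels $0,\dots,i$ split into two disconnected halves according to the bit $x_{i+1}$. Each link at level $i+1$ has one predecessor in each half. Permute the $T$ steps of the second half uniformly at random.

Fix a link $e$ at level $i+1$. Let $\alpha L$ and $\beta L$ be the numbers of packets whose trees reach $e$ through the first and second half, so $\alpha+\beta\le1$. The *copies* of such a packet are its appearances on the predecessor of $e$. Call the packet *rich* if it has more than $h$ copies. Form a bipartite multigraph $\Gamma_e$ on these packets, with an edge for each step in which two of them have copies.

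Any $t$ prescribed distinct pairs of copies all coincide with probability at most $(2/T)^t$. Indeed, the probability is zero unless $t\le ML\le T/2$, and then it is at most $(T-t)^{-t}$. Hence $\Gamma_e$ contains a prescribed multigraph with $t$ edges with probability at most $(\gamma/L)^t$, where
$$\gamma=2M^2/s=O(h/n).$$
As there are at most $L$ vertices, we obtain four estimates.

(a) Two given packets lie in one component with probability at most $\sum_{t\ge1}L^{t-1}(\gamma/L)^t\le2\gamma/L$.

(b) The component of a given packet has more than one edge with probability at most $3\gamma^2$, by counting the connected two-edge subgraphs that contain the packet.

(c) That component contains a cycle with probability at most $\sum_v vL^{v-1}(\gamma/L)^v=O(1/L)$. Here we count paths on $v$ vertices that start at the packet, with one further edge from the last vertex back into the path.

(d) Some component has more edges than vertices with probability at most $\sum_vv^4L^v(\gamma/L)^{v+1}=O(1/L)$. Such a component contains a path with two further edges among its vertices.

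Condition on the event that (d) occurs at none of the $N$ links. This changes any probability by $O(N/L)$.

*Resolving conflicts.* For each edge of $\Gamma_e$, one endpoint must lose its copy. We decide by components.

1. If the component is a single edge between rich packets, the packet from the first half loses with probability $\alpha/(\alpha+\beta)$. Otherwise the other packet loses.
2. Any other tree is rooted at a packet with the fewest copies. Every other packet in it loses on the edge to its parent.
3. In a component with one cycle, each packet on the cycle loses on the next edge around the cycle. Each remaining packet loses on its edge toward the cycle.

All copies that are not lost are forwarded to $e$. No packet loses more than one copy. We claim that a packet with $j\ge1$ copies loses one with probability less than $\pi_i(j)$, provided $L$ is large.

Suppose $j\le h$. The packet loses only if its component contains a cycle or another packet with at most $j$ copies. By the induction hypothesis and Lemma VI.1, there are at most $\zeta_jL$ such packets. By (a) and (c), the probability of a loss is at most
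$$2\gamma\zeta_j+O(N/L)<h^2\zeta_j/n .$$

Suppose $j>h$, and by symmetry let the packet be in the first half. Each of its copies meets a copy of a rich packet with probability $\beta\,\mathbb E[Z_i\mathbf 1_{Z_i>h}]/s$ before conditioning. So, up to $O(N/L)$, it loses under rule 1 with probability at most
$$\frac{\alpha\beta}{\alpha+\beta}\cdot\frac{jMn_0}{s(n_0+i)}\le\frac{K+2}{K+3}\cdot\frac j{n_0+i}.$$
This is below $\pi_i(j)$ by $\Omega(1/n)$. Any other loss requires a component with more than one edge or with a packet that is not rich. By (a) and (b), this adds at most $3\gamma^2+2\gamma\zeta_h=o(1/n)$, again up to $O(N/L)$. The claim follows.

*Restoring the exact proportions.* When a packet loses no copy, discard one of its copies with the probability needed to bring its total loss probability to exactly $\pi_i(j)$. Do this at every link of level $i+1$.

The resulting random schedule has finitely many outcomes, all with rational probabilities. Concatenate the outcomes in proportion to their probabilities, using fresh packets each time. The fractions in the concatenated schedule equal their expectations, which are $\Pr(Z_{i+1}=j)$. ∎

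**Proposition VI.3.** $S_{\rm split}\le(\frac14+o(1))\,n\log n$.

*Proof.* Apply Lemma VI.2 with $i=n$. At most $NL$ deliveries are required. By Lemma VI.1, the fraction that fail is at most $\zeta_0\le2^{-n}$. So at most $L$ fail, and each can be given an extra step of its own. Thus
$$S_{\rm split}\le s+1=\Bigl(1+\frac3K\Bigr)\frac{n\lceil\log n\rceil}4+1$$
for every fixed $K$ and all large $n$. ∎

## VII. Bounds on Speedup for Unicasts and for Larger Elements

### A. Speedup of $\Theta(n/\log n)$ for unicasts

**Lemma VII.1.** *Every set $U$ of at least $N^{3/2}$ paths contains a path that meets at least $n|U|/(8N)$ other paths of $U$.*

*Proof.* Let $P(x,y)$ be uniform in $U$. Let $H_i$ be the conditional entropy of $x_i$ given the level-$i$ link. That link is determined by $y$ and $x_{i+1},\dots,x_n$, so the chain rule gives
$$\sum_{i=1}^nH_i\ge H(x\mid y)\ge\log|U|-n\ge n/2.$$
For a level-$i$ link $e$, let $\mu_e$ be its probability and let $p_e=\Pr(x_i=1\mid e)$. Two independent paths meet for the first time at level $i$ with probability $\sum_e2\mu_e^2p_e(1-p_e)$. The binary entropy of $p$ is at most $2\sqrt{p(1-p)}$, so by Cauchy–Schwarz this sum is at least $H_i^2/(2N)$. Since $\sum_iH_i^2\ge n/4$, the two paths are distinct and meet with probability at least $n/(8N)$. ∎

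**Theorem VII.2.** *Under each of the three rules, the speedup needed for all admissible unicast patterns is $\Theta(n/\log n)$.*

*Proof.* For the upper bound, take $r_fL$ copies of the path of each flow, and join two copies if they share a link. Degrees are at most $\Delta=(n+1)L$. By Lemma IV.1, two adjacent neighbors of a path share one of its links. So each neighborhood spans at most $(n+1)L^2=\Delta^2/(n+1)$ edges. Theorem II.3 gives an uncoded frame of $O(nL/\log n)$ steps.

For the lower bound, select each of the $N^2$ paths independently with probability $n/N$. With high probability, at least $nN/2$ paths are selected and no link lies on more than $6n$ of them. Giving each selected path rate $1/(6n)$ yields an admissible pattern of total rate at least $N/12$. Put $F=\lceil32N\ln n/n\rceil$. By Lemma II.1, it suffices to show that with high probability no $2F$ selected paths are link-disjoint.

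We use the method of Kleitman and Winston [19]. Given a set $I$ of $2F$ link-disjoint paths, start with the set $U$ of all paths. Take a path that meets the most others in $U$, breaking ties by a fixed order, and delete it. If it belongs to $I$, record it and also delete the paths it meets. Repeat until $|U|\le N^2/n^4$.

By Lemma VII.1, each record multiplies $|U|$ by at most $1-n/(8N)$, so at most $F$ paths are recorded. The recorded set determines the final $U$, and the final $U$ contains at least $F$ further paths of $I$. The probability that some such $I$ is selected is therefore at most
$$\sum_{t\le F}\frac{(nN)^t}{t!}\cdot\frac{(N/n^3)^F}{F!}\le\Bigl(\frac{\mathrm e^2N^2}{n^2F^2}\Bigr)^F=o(1).\qquad∎$$

### B. Speedups of $\Theta(n)$ and $\Theta(n^2)$ for large elements

Replace the bits in Section II by digits from an alphabet of size $d$. The switch then has $n$ stages of $d\times d$ crossbars and $N=d^n$ ports. All other definitions are unchanged.

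**Theorem VII.3.** *For all $d\ge2$ and $n\ge1$, $S_{\rm code}\le4n$ and $S_{\rm split}\le30(n+1)^2$. If $d$ is sufficiently large in terms of $n$, then $S_{\rm code}\ge n/2$ and $S_{\rm split}\ge(n^2-1)/8$.*

*Proof. Upper bound with coding.* Let each input independently choose flow $f$ with probability $r_f/(2n)$. Serve a subflow of a chosen flow if its path meets no tree chosen by another input. By a union bound over levels $1,\dots,n$, this has conditional probability at least $1/2$. Each subflow is thus served at rate at least $r_f/(4n)$.

*Upper bound without coding.* Let $T=30(n+1)^2L$, with $L$ large, and send every packet $n+1$ times. We show that each stage need cost a packet only one copy.

Suppose every packet has $j\ge2$ copies on each level-$i$ link of its tree. Permute the steps independently and uniformly in the $d$ parts defined by $x_{i+1}$. Consider the at most $L$ packets bound for one link of the next level. By Hall's theorem, each can keep $j-1$ copies if every $t$ of them together occupy at least $(j-1)t$ steps.

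Reveal the $jt$ copies of $t$ given packets one at a time. Each lands on an already occupied step with conditional probability at most $2jt/T$, and a violation needs $t+1$ such events. So Hall's condition fails with probability at most
$$\sum_{t\ge1}\binom Lt\binom{jt}{t+1}\Bigl(\frac{2jt}T\Bigr)^{t+1}\le\frac{2\mathrm ej^2}T\sum_{t\ge1}t\Bigl(\frac{2\mathrm e^2}{30}\Bigr)^t=O(1/L).$$
For large $L$, some choice of permutations works at all $N$ links.

*Lower bounds.* For large $d$, any fixed pattern $\mathcal M(c)$ fits on a single element, and products are formed as before. Choose $c$ so that $c(z,\cdot)$ runs once through all maps from $\{0,1\}^b$ to itself. If a fraction $u$ of the live inputs is busy, then at most a fraction $1-(1-1/D)^{uD}$ of the live outputs is busy.

This function of $u$ is concave and increasing. As $D$ grows, it converges uniformly on $[0,1]$ to $1-\mathrm e^{-u}\le2u/(2+u)$. The $k$th iterate of the last function at 1 is $2/(k+2)$. So for large $D$, a product of $k$ such stages has at most a fraction $2/k$ of its live outputs busy. Taking $k=n$ gives $S_{\rm code}\ge n/2$.

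For $S_{\rm split}$, let $n\ge2$, take $k=\lceil n/2\rceil$, and append $R=\lfloor n/2\rfloor$ patterns $\mathcal A_{D_t}$, each on one stage. Lemma V.4 still holds, since its proof uses only conflicts at the outputs of a factor. Put $\xi_0=1/(R+1)$, choose $D_t\ge Rk/\xi_t$, and put $\xi_{t+1}=\xi_t/(2RD_t)$. If $T/L\le Rk/2$, the average multiplicity at level $k$ is at most $R$. Then $R$ applications of Lemma V.4 give an undelivered packet, as in Proposition V.5. Hence $S_{\rm split}\ge Rk/2\ge(n^2-1)/8$. ∎

## VIII. Conclusion

An unbuffered Banyan switch of $2\times2$ elements needs speedup $(\frac14+o(1))\log N$ to carry all admissible multicast traffic with coding, and $(1+o(1))\log\log N$ times as much without it. The imperfection ratio bound of [1] is asymptotically exact for this fabric, and intra-flow linear codes are asymptotically optimal in the worst case among all codes at the ports. With sufficiently large elements, the factor saved is proportional to the number of stages.

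Three questions remain open. First, we have compared worst-case speedups, and a single pattern might have a larger ratio than the one in Corollary III.2. Second, the uncoded schedule uses very long frames, and we do not know the optimal speedup under a delay constraint. Third, our lower bounds assume that the elements only copy packets, and we do not know whether they survive when the elements may also combine them.
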